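\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KME}{\mbox{\sc kme}}
\DeclareMathOperator{\K}{K}
\DeclareMathOperator{\F}{F}
\DeclareMathOperator{\G}{G}
\DeclareMathOperator{\diag}{diag}

\title{The cost of updating failure-aware temporal Katz centralities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the failure-aware temporal Katz centrality of Bergermann, Gravili, Simoncini, and Stoll, a new time layer can change the scores of all earlier layers. Their exact update solves a system that grows with the history, and their fast update truncates this system. We ask how cheaply the marginal edge centralities can be updated when at most $r$ of the $N$ edges break or are repaired per time step.

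We give an update without truncation error that uses at most $4r$ single-layer solves, however long the history is. Our main result is a matching lower bound for algorithms built from single-layer solves, matrix-vector products, and linear combinations. For every damping factor, there are unweighted rings on which some exact update takes $\Omega(r)$ such operations. This assumes that $r\le N^{1-\delta}$ for a fixed $\delta>0$ and that polynomially many vectors are stored, and it holds even if preprocessing and scalar computations are free. For the same class of algorithms, the cost of approximate updates jumps at the damping factor $(\sqrt5-1)/2$. Below it, truncation reaches any fixed absolute accuracy with $O(\log N)$ operations. Above it, a small fixed accuracy can require $\Omega(r/\log N)$ operations per update on average.
\end{abstract}

\section{Introduction}

Katz centrality ranks the members of a network by a weighted count of walks \cite{katz}. In a network that evolves in time, walks are counted by products of resolvents \cite{grindrod} or, equivalently, by the inverse of a block bidiagonal matrix \cite{fenu}. Bergermann, Gravili, Simoncini, and Stoll \cite{bgss} recently proposed a failure-aware variant for monitoring infrastructure networks. It works on the line graph and couples consecutive layers through the difference of their adjacency matrices.

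In monitoring, the layers arrive one at a time, and each adds a block column to the inverse. Two updates are given in \cite[Section~5.2]{bgss}. The exact one solves a system with the whole block matrix, so its cost grows with the number of layers. The other keeps a few blocks near the diagonal and is up to $679$ times faster in their experiments. It is supported by a bound that decays with the distance between consecutive failures \cite[Proposition~4.7]{bgss} and gives no decay when these failures are adjacent. This leaves open whether truncation is needed, and how much any other method could save.

Updates of single-layer Katz centrality are studied in \cite{grinten,arrigo}, and sparse approximations of the standard temporal model in \cite{sparse}. Conditional lower bounds for dynamic problems are often derived from the online matrix-vector (OMv) conjecture \cite{omv}, recently also for reachability in temporal graphs \cite{bilo}. Unconditional bounds for multiplying a preprocessed matrix by a vector are known over very large finite fields \cite{cgl} and for succinct Boolean data structures \cite{ckl}. We know of no earlier lower bound for the failure-aware model.

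Our proofs borrow two counting tools: cell sampling \cite{ptw,larsen}, which was applied to matrix-vector products in \cite{cgl}, and Warren's bound on sign patterns \cite{warren}. The main new ingredient is a family of failure histories on a ring for which one update multiplies an arbitrary matrix, written by past failures, by a vector written by the newest ones.

\subsection{Contributions}
Suppose that at most $r$ of the $N$ edges change per time step. Let $c_\alpha\in(0,1)$ be the damping factor and put $c_*=(\sqrt5-1)/2\approx0.618$. Except in the last item, we count operations on vectors of length $N$ (Definition~\ref{def:model}) and allow $N^{O(1)}$ stored vectors.
\begin{itemize}
\item The marginal edge centralities can be updated exactly with $O(r)$ operations, of which at most $4r$ are solves (Proposition~\ref{prop:exact}).
\item This is optimal up to a constant factor for $r\le N^{1-\delta}$. For every $c_\alpha$, on rings of suitable length, every exact algorithm spends $\Omega(r)$ operations on some update (Theorem~\ref{thm:exact}).
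\item For $c_\alpha>c_*$, which includes the value $0.8$ used in \cite{bgss}, allowing a small constant error in the increment \eqref{eq:y} saves at most a factor $O(\log N)$ on the worst histories, even on average over time (Theorem~\ref{thm:approx}). For $c_\alpha<c_*$, truncation needs only $O(\log N)$ operations for every $r$ (Lemma~\ref{lem:decay}).
\item For $c_\alpha>c_*$ and the same accuracy, an arbitrary deterministic algorithm must retain $\Omega(Nr)$ bits on such rings. If $c_\alpha$ is also rational and $r$ is unrestricted, the OMv conjecture rules out amortized update time $O(N^{2-\delta})$ (Theorem~\ref{thm:general}).
\end{itemize}

\subsection{Notation}
Matrices and vectors are bold, $\bm e_i$ is the $i$-th unit vector, and $\bm 1$ is the all-ones vector. We write $\K(\bm A)=(\bm I-\bm A)^{-1}$, and $\rho$ is the spectral radius. Logarithms have base $2$. Implied constants may depend on $c_\alpha$, on $\delta>0$, and on the exponent in the memory bound.

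\section{The update problem}

We recall the model of \cite{bgss} and then specify how cost is measured.

\subsection{Failure-aware temporal Katz centrality}
Let $\widetilde{\bm A}\in\{0,1\}^{N\times N}$ be the nonzero adjacency matrix of the line graph of an undirected network. A \emph{mask} $\bm z\in\{0,1\}^N$ marks the intact edges and defines
\[
\bm A(\bm z)=\alpha\diag(\bm z)\widetilde{\bm A}\diag(\bm z),\qquad \alpha=c_\alpha/\rho(\widetilde{\bm A}).
\]
A \emph{history} is a sequence of masks $\bm z_1,\bm z_2,\dots$. It has \emph{width} $r$ if consecutive masks differ in at most $r$ positions. Put $\bm A_k=\bm A(\bm z_k)$, $\bm K_k=\K(\bm A_k)$, and $\bm W_k=\bm A_{k+1}-\bm A_k$.

The supra-adjacency matrix has the $\bm A_k$ on its block diagonal and the $\bm W_k$ on its block superdiagonal. By \cite[Proposition~4.1]{bgss}, its resolvent is block upper triangular with blocks
\begin{equation}\label{eq:X}
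\bm X_{k,\ell}=\bm K_k\bm W_k\bm K_{k+1}\cdots\bm W_{\ell-1}\bm K_\ell,\qquad k\le\ell .
\end{equation}
The vector of marginal edge centralities after $L$ layers is $\KME_L=\frac1L\sum_{k\le\ell\le L}\bm X_{k,\ell}\bm1$. As in \cite[Section~5.3]{bgss}, updating it on arrival of layer $\ell$ means computing the \emph{increment}
\begin{equation}\label{eq:y}
\bm y_\ell=\ell\,\KME_\ell-(\ell-1)\,\KME_{\ell-1}=\bm Y_\ell\bm1,\qquad \bm Y_\ell=\sum_{k=1}^{\ell}\bm X_{k,\ell}.
\end{equation}
We have $\bm y_\ell=\bm u_1+\dots+\bm u_\ell$, where $\bm u_\ell=\bm K_\ell\bm1$ and
\begin{equation}\label{eq:rec}
\bm u_k=\bm K_k\bm W_k\bm u_{k+1},\qquad k<\ell .
\end{equation}
An answer $\widehat{\bm y}$ is \emph{$\eps$-accurate} if $\|\widehat{\bm y}-\bm y_\ell\|_\infty\le\eps$. Such answers give $\KME_\ell$ to accuracy $\eps$. Conversely, knowing $\KME_{\ell-1}$ and $\KME_\ell$ to accuracy $\eps/(2\ell)$ gives an $\eps$-accurate answer.

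\begin{remark}
Our $\alpha$ equals that of \cite[(2.1)]{bgss} whenever the intact network is one of the layers. The histories constructed below begin with all edges broken. One may precede them by the intact network, break its edges $r$ at a time, and repeat the empty layer once. The repetition gives $\bm W_k=\bm0$, so the later increments are unchanged.
\end{remark}

\subsection{Vector algorithms}

\begin{definition}\label{def:model}
A \emph{vector algorithm with memory $m$} stores $m$ vectors in $\R^N$ between updates. When a new mask arrives, it performs one or more \emph{operations}
\[
a\bm x+a'\bm x',\qquad \diag(\bm z)\bm x,\qquad \bm A(\bm z)\bm x,\qquad \K(\bm A(\bm z))\bm x .
\]
Each operand $\bm x,\bm x'$ is a stored vector, the new mask, or an earlier result. The mask $\bm z$ is a stored $0/1$ vector or the new mask. The last result is the answer. The operations and the scalars $a,a'\in\R$ are chosen at no cost and may depend arbitrarily on the history so far, including the new mask.
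\end{definition}

Thus inner products are free, and a complete single-layer solve counts as one operation. The model contains the three methods compared in \cite{bgss}: back-substitution, BiCGStab on the block system, and truncation. We assume $m\ge N$, which leaves room for the unit vectors.

In our upper bounds, the memory is maintained by counted operations. Our lower bounds hold even if it is refilled with arbitrary vectors, at no cost, before each new mask is revealed.

\section{Computational strategies}

We first give the two upper bounds against which the lower bounds are measured.

\subsection{Updating without truncation}
The matrices $\bm W_k$ have low rank, as used for the decay estimate in \cite[Appendix~B]{bgss}. Hence \eqref{eq:X} is a quasiseparable representation \cite{dewilde,eidelman}, and the distant past can be summarized by $2r$ vectors. We renew this summary every $r$ steps and spread the work over time, as in global rebuilding \cite{overmars}.

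\begin{proposition}\label{prop:exact}
For every network and every $c_\alpha\in(0,1)$, there is a vector algorithm that returns the exact increments of all histories of width $r$. Each update takes at most $4r$ solves and $O(r)$ other operations. Apart from the unit vectors, it stores $O(r)$ vectors.
\end{proposition}

\begin{proof}
Let $\bm P$ be the coordinate projector onto the edges that change between layers $b$ and $b+1$. Since $(\bm I-\bm P)\bm W_b(\bm I-\bm P)=\bm0$, we have
\[
\bm W_b=\bm W_b\bm P+\bm P\bm W_b(\bm I-\bm P)=\bm U_b\bm V_b^\top .
\]
Here each changed edge $i$ contributes the columns $\bm W_b\bm e_i,\ \bm e_i$ to $\bm U_b$ and the columns $\bm e_i,\ (\bm I-\bm P)\bm W_b\bm e_i$ to $\bm V_b$. We pad both matrices with zeros to $2r$ columns and put $\bm Z_b=\bm Y_b\bm U_b$.

For $k\le b<\ell$ we have $\bm X_{k,\ell}=\bm X_{k,b}\bm W_b\bm X_{b+1,\ell}$. Therefore, if \eqref{eq:rec} is started from $\bm u_\ell=\bm K_\ell\bm x$,
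\begin{equation}\label{eq:check}
\bm Y_\ell\bm x=\sum_{k=b+1}^{\ell}\bm u_k+\bm Z_b\,(\bm V_b^\top\bm u_{b+1}),
\end{equation}
where the last term is absent for $b=0$. Given $\bm Z_b$, this takes $\ell-b$ solves, $2r$ inner products, and $O(\ell-b+r)$ other operations.

For $\ell\le r$ we use \eqref{eq:check} with $b=0$. For $\ell=b+a$, with $b$ a positive multiple of $r$ and $1\le a\le r$, we do the following.
\begin{enumerate}
\item Compute columns $2a-1$ and $2a$ of $\bm Z_b=\bm Y_b\bm U_b$ from $\bm Z_{b-r}$ by \eqref{eq:check}. This takes $2r$ solves.
\item Compute $\bm Y_\ell\bm1$ from $\bm Z_{b-r}$ by \eqref{eq:check}. This takes $r+a\le2r$ solves.
\end{enumerate}
The matrix $\bm Z_b$ is complete after update $b+r$, before its first use. Only two such matrices and the last $2r+1$ masks need to be kept.
\end{proof}

\subsection{Truncation for small damping factors}

\begin{lemma}\label{lem:decay}
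For every history, $\|\bm X_{k,\ell}\|_2\le\varrho^{\,\ell-k}/(1-c_\alpha)$, where $\varrho=c_\alpha/\sqrt{1-c_\alpha}$.
\end{lemma}

The proof is in Appendix~\ref{app:decay}. Note that $\varrho<1$ precisely when $c_\alpha<c_*$. The truncated update of \cite{bgss} uses $h+1$ solves and keeps the $\bm u_k$ with $k\ge\ell-h-1$. For $c_\alpha<c_*$ its error is at most
\[
\frac{\sqrt N\,\varrho^{h+2}}{(1-c_\alpha)(1-\varrho)},
\]
so $h=O(\log(N/\eps))$ gives $\eps$-accurate answers for histories of any width.

\section{Structural properties of blinking histories}\label{sec:ring}

From now on the network is a ring whose edges are labeled by $\Z_N$. Its line graph is a cycle, so $\alpha=c_\alpha/2$. An \emph{arc} is a set of consecutive edges.

Consider a history in which all odd layers are empty, and write $\bm B_\tau=\bm A_{2\tau}$. We call the layers $2\tau$ and $2\tau+1$ a \emph{blink}. The recursion \eqref{eq:rec} gives $\bm u_{2\tau}=-\K(\bm B_\tau)\bm B_\tau\bm u_{2\tau+1}$ and $\bm u_{2\tau-1}=\bm B_\tau\bm u_{2\tau}$. With
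\[
\F(\bm B)=\bm B^2\K(\bm B),\qquad \G(\bm B)=(\bm B+\bm B^2)\K(\bm B),
\]
this becomes
\begin{equation}\label{eq:blink}
\bm u_{2\tau-1}=-\F(\bm B_\tau)\bm u_{2\tau+1},\qquad
\bm u_{2\tau-1}+\bm u_{2\tau}=-\G(\bm B_\tau)\bm u_{2\tau+1}.
\end{equation}
If the intact edges form arcs separated by broken edges, then $\F(\bm B_\tau)$ and $\G(\bm B_\tau)$ have one diagonal block per arc and vanish elsewhere. For an arc of two edges, the off-diagonal entry of the block of $\G$ is
\[
g=\alpha(1+\alpha^2)/(1-\alpha^2)>0 .
\]
Let $\bm B$ be the scaled adjacency matrix of an arc with edges $0,\dots,w$. The matrix $\bm F=\F(\bm B)=\sum_{a\ge2}\bm B^a$ has positive entries. We put
\[
\mu(\nu)=[\bm F^\nu]_{0w},\qquad \chi(\nu)=[\bm F^\nu]_{00}=[\bm F^\nu]_{ww}.
\]

\begin{lemma}\label{lem:w}
There is $w\ge3$, depending only on $c_\alpha$, with $\mu_-:=\mu(2)\le1/2$. If $c_\alpha>c_*$, then $w$ can be chosen so that also $\mu_+:=\mu(\nu_+)>1$ for some even $\nu_+$.
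\end{lemma}

\begin{proof}
The entry $[\bm B^a]_{0w}$ vanishes for $a<w$ and is at most $c_\alpha^a$. Hence $\mu(2)\le\sum_{a\ge w}a\,c_\alpha^a$, which tends to $0$ as $w\to\infty$. The Perron root of $\bm B$ is $\lambda=c_\alpha\cos(\pi/(w+2))$, and that of $\bm F$ is $\lambda^2/(1-\lambda)$. If $c_\alpha>c_*$ and $w$ is large, the latter exceeds $1$. By Perron's theorem, every entry of $\bm F^\nu$ then tends to infinity.
\end{proof}

We fix such a $w$ for the rest of the paper.

\begin{example}
For $c_\alpha=0.8$ and $w=3$, the spectral decomposition of $\bm B$ gives
\[
\mu(\nu)=\frac25\sum_{a=1}^4(-1)^{a+1}\sin^2\Big(\frac{a\pi}5\Big)\Big(\frac{\lambda_a^2}{1-\lambda_a}\Big)^{\nu},\qquad \lambda_a=0.8\cos\frac{a\pi}5 .
\]
Thus $\mu(2)\approx0.18$ and $\mu(12)\approx1.09$, and arcs of four edges suffice.
\end{example}

Choose integers $n\ge1$, $\sigma\ge4$, and $q\ge\sigma n$, and let $N=wq$. For $i\in\Z_q$ we define a \emph{carrier} $I_i$, a \emph{tap} $T_i$, and a \emph{feed} $E_i$ by
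\[
I_i=\{iw,\dots,(i+1)w\},\quad T_i=\{(i+2)w,\ (i+2)w+1\},\quad E_i=\{(i-1)w-1,\ (i-1)w\}.
\]
The \emph{output edge} $o_i=(i+2)w+1$ lies in $T_i$ and in no other tap.

We group the blinks into \emph{rounds}. Round $t\ge1$ has an even number $\nu_t\ge2$ of blinks and depends on bits $b_{t,j}$ and $v_{t,j}$. For each $j=1,\dots,n$, with $i=t+\sigma j$,
\begin{itemize}
\item the carrier $I_i$ is intact in every $\bm B_\tau$ of the round;
\item the feed $E_i$ is intact in the first $\bm B_\tau$ if $v_{t,j}=1$;
\item the tap $T_i$ is intact in the last $\bm B_\tau$ if $b_{t,j}=1$.
\end{itemize}
All other edges are broken. The history has width $(w+3)n$. Since $w\ge3$ and $\sigma\ge4$, it has two properties.
\begin{enumerate}
\item[(P1)] The carriers, taps, and feeds of one round are pairwise disjoint. Those that occur in the same layer are separated by broken edges.
\item[(P2)] A carrier $I_i$ meets the carriers and feeds of the next round only in its last edge, which is the first edge of $I_{i+1}$, and in its first edge, which lies in $E_{i+1}$. A tap $T_i$ meets them only in its first edge, which is the last edge of $I_{i+1}$.
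\end{enumerate}

Let $k_t$ be the index of the last layer of round $t$, with $k_0=1$, and write $\mu_t=\mu(\nu_t)$ and $\chi_t=\chi(\nu_t)$. The next result shows that each of the $n$ carriers transports one number backward in time. A tap copies a multiple of this number to an output edge without altering it.

\begin{proposition}\label{prop:transport}
Fix $t$ and $\bm x\in\R^N$, and run \eqref{eq:rec} from $\bm u_{k_t}=\bm x$. Let $\xi_j$ be the first entry of $\bm F^{\nu_t}\big(\bm x|_{I_{t+\sigma j}}\big)$. Then $\sum_{k<k_t}\bm u_k$ is independent of the feed bits and is an affine function of the tap bits. For $t'\le t-2$, the coefficient of $b_{t',j}$ in its entry $o_i$ is
\begin{equation}\label{eq:gamma}
-\gamma_{t',t}\,\xi_j,\qquad\text{where}\quad \gamma_{t',t}=g\,\chi_{t'+1}\prod_{a=t'+2}^{t-1}\mu_a ,
\end{equation}
if $i\equiv t'+\sigma j\pmod q$, and is zero otherwise.
\end{proposition}

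\begin{proof}
Put $\bm x_{t'}=\bm u_{k_{t'}}$. In round $t'$, split each $\F(\bm B_\tau)$ and $\G(\bm B_\tau)$ into its carrier, tap, and feed parts. By (P1), a product of two parts of different kinds vanishes. Taps occur only in the last blink, feeds occur only in the first, and $\nu_{t'}\ge2$ is even. Hence \eqref{eq:blink} gives
\begin{equation}\label{eq:round}
\begin{aligned}
\bm x_{t'-1}&=\bm F_{\rm car}^{\nu_{t'}}\,\bm x_{t'},\\
\sum_{k_{t'-1}\le k<k_{t'}}\bm u_k&=-\bm G_{\rm tap}\,\bm x_{t'}-\sum_{a=0}^{\nu_{t'}-1}\bm G_{\rm car}(-\bm F_{\rm car})^a\,\bm x_{t'} .
\end{aligned}
\end{equation}
So the vectors $\bm x_{t'}$ depend on no bits. The only dependence is through $\bm G_{\rm tap}$, which is linear in the $b_{t',j}$.

The vector $\bm x_{t'-1}$ is supported on the carriers of round $t'$. By (P2) and downward induction,
\begin{equation}\label{eq:carry}
\bm x_{t'-1}|_{I_{t'+\sigma j}}=\xi_j\Big(\prod_{a=t'+1}^{t-1}\mu_a\Big)\bm F^{\nu_{t'}}\bm e_w,\qquad t'\le t-1 .
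\end{equation}
Let $t'\le t-2$, and apply \eqref{eq:carry} to round $t'+1$. On the tap $T_{t'+\sigma j}$, the vector $\bm x_{t'}$ has first entry $\xi_j\chi_{t'+1}\prod_{a=t'+2}^{t-1}\mu_a$ and second entry $0$. Multiplying by $-\bm G_{\rm tap}$ gives \eqref{eq:gamma}.
\end{proof}

\section{Lower bounds}

We store a matrix in the tap bits and let the newest layer choose the numbers $\xi_j$. A counting lemma then shows that most matrices admit no fast update.

\subsection{Counting the matrices with fast updates}
Let $n$ be even and let $\Sigma$ and $\Gamma$ be finite sets with $|\Sigma|\ge2$. Suppose that every \emph{query} $\bm v\in\Sigma^n$ specifies a new mask. Suppose also that every pair of a matrix $\bm M\in\Gamma^{p\times n}$ and a query specifies a set of \emph{correct} answers in $\R^N$.

We call $\bm M$ \emph{$s$-easy} if there are $m$ stored vectors from which a correct answer can be computed in at most $s$ operations for at least $|\Sigma|^{3n/4}$ queries. A \emph{staircase} is a set $J\subset\{1,\dots,n\}$ of size $n/2$ together with, for each $j\in J$, two queries $\bm v^j,\bar{\bm v}^j$ whose first difference is in position $j$. A \emph{test} is a real affine function of the answers to these $n$ queries. Signs take values in $\{-,0,+\}$.

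\begin{lemma}\label{lem:count}
Let $m\ge N\ge\max\{n,36\}$, $1\le s\le n$, and $m^{3s}\le|\Sigma|^{n/4}$. Assume that for every staircase and every choice of the columns of $\bm M$ outside $J$, there are at most $m^4$ tests whose signs at any correct answers determine $\bm M$. Then the number of $s$-easy matrices is at most
\[
|\Gamma|^{pn/2}\,|\Sigma|^{n^2}\,m^{22sN}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:count}. The idea is that many queries are answered from the same $O(s)$ stored vectors, and these vectors cannot describe half of the columns of $\bm M$.

\subsection{Exact updates}
The following theorem is our main result.

\begin{theorem}\label{thm:exact}
Let $c_\alpha\in(0,1)$, and let $w$ be as in Lemma~\ref{lem:w}. Let $n\ge2$ be even, let $\sigma\ge8$ be an integer, and consider the ring with $N=w\sigma n$ edges. Suppose that a vector algorithm with memory $m\ge N$ returns the exact increments of all histories of width $r=(w+3)n$. Then on some update it performs more than
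\[
\frac{n}{220\,w}\cdot\frac{\log\sigma}{\log m}
\]
operations.
\end{theorem}

Since $\sigma\ge N/r$, the bound is $\Omega(r)$ when $r\le N^{1-\delta}$ and $m=N^{O(1)}$. This matches Proposition~\ref{prop:exact}.

\begin{proof}
Let $s$ be the integer part of the stated bound. We may assume $s\ge1$.

\textbf{Step 1: The history.}
Put $q=\sigma n$, $\kappa=\lceil\log m\rceil$, and $t=\kappa q+2$. Take $t$ rounds with $\nu_1=\dots=\nu_{t-1}=2$ and $\nu_t=2\sigma$. There are no feeds, and there are no taps in the last two rounds. The tap bits of the first $\kappa q$ rounds are free.

Let $f_j$ be the last edge of the carrier $I_{t+\sigma j}$, and let $R_j=\{f_j+2,\dots,f_j+\sigma\}$. This arc neither meets nor is adjacent to a carrier of round $t$. During the first $\sigma-1$ layers of round $t$ we restore the edges of each $R_j$, one per layer, and then leave them intact.

We append two layers, $\ell-1=k_t+1$ and $\ell=k_t+2$. In layer $\ell-1$ we restore $f_j$ and $f_j+1$, so that the intact arcs are $\{f_j,\dots,f_j+\sigma\}$. Layer $\ell$ is given by a query $\bm v\in\Sigma^n$, where $\Sigma=\{2,\dots,\sigma+1\}$. It is obtained by breaking the edges $f_j+v_j$; for $v_j=\sigma+1$ nothing changes. The history has width $r$, and its last mask depends on $\bm v$ alone.

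\textbf{Step 2: The increment.}
Let $\zeta(v)$ be the single-layer Katz centrality of the second edge in an arc of $v$ edges. It is strictly increasing in $v$, since a longer arc admits more walks. Hence
\[
\theta(v)=\alpha\big(\zeta(v)-\zeta(\sigma+1)\big)
\]
is injective on $\Sigma$. The resolvent identity gives $\bm u_{\ell-1}=(\bm K_\ell-\bm K_{\ell-1})\bm1$. Consequently, $\bm u_{k_t}=\bm K_{k_t}\bm W_{k_t}\bm u_{\ell-1}$ has the entry $\alpha[\bm u_{\ell-1}]_{f_j+1}=\theta(v_j)$ at $f_j$, and it vanishes on the rest of the carriers of round $t$.

The arcs $R_j$ do not change between the last two layers of round $t$, so $\bm u_{k_t-1}$ is supported on the carriers. It follows by induction that the arcs $R_j$ have no effect on any $\bm u_k$ with $k<k_t$. Proposition~\ref{prop:transport} therefore applies, with $\xi_j=\mu_t\theta(v_j)$.

For $i\in\Z_q$, let $M_{ij}\in\Gamma=\{0,1\}^\kappa$ list the bits $b_{t',j}$ with $1\le t'\le\kappa q$ and $t'+\sigma j\equiv i\pmod q$. Let $\omega_{ij}=\mu_t\sum\gamma_{t',t}b_{t',j}$, summed over the same $t'$. The weights in this sum form a geometric progression with ratio $\mu_-^q\le1/2$, so $\omega_{ij}$ determines $M_{ij}$. We obtain
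\begin{equation}\label{eq:exactprod}
[\bm y_\ell]_{o_i}=\Phi_i(\bm v)-\sum_{j=1}^n\omega_{ij}\,\theta(v_j),
\end{equation}
where $\Phi_i$ does not depend on $\bm M\in\Gamma^{q\times n}$.

\textbf{Step 3: The tests.}
Fix a staircase and the columns outside $J$. For $j\in J$, subtracting the equations \eqref{eq:exactprod} for $\bm v^j$ and $\bar{\bm v}^j$ expresses
\[
\sum_{j'\ge j}\omega_{ij'}\big(\theta(v^j_{j'})-\theta(\bar v^j_{j'})\big)
\]
as an affine function of the answers. For each $i$, these equations form a triangular system for $(\omega_{ij})_{j\in J}$ with nonzero diagonal. So each such $\omega_{ij}$ is an affine function of the answers. As tests we take its differences from its $2^\kappa$ possible values. There are $qn2^{\kappa-1}\le m^3$ tests, and their signs determine $\bm M$.

\textbf{Step 4: The count.}
The choice of $s$ gives $m^{3s}\le\sigma^{n/4}$ and $22sN\le qn/8$. Also $|\Sigma|=\sigma\le m\le|\Gamma|$ and $n^2\le qn/8$. By Lemma~\ref{lem:count}, at most $|\Gamma|^{3qn/4}$ matrices are $s$-easy. Choose any other matrix. Whatever the algorithm has stored after layer $\ell-1$, some query requires at least $s+1$ operations.
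\end{proof}

\begin{remark}
The proof gives one past, of $O(N\log m)$ layers, for which all but a fraction $\sigma^{-n/4}$ of the candidate next layers are expensive, regardless of preprocessing. Evaluating candidate failures against a fixed past is the ensemble setting of \cite[Section~6.3]{bgss}.
\end{remark}

\subsection{Approximate updates}
At the price of a logarithmic factor, the lower bound survives both approximation and averaging over time.

\begin{theorem}\label{thm:approx}
For every $c_\alpha\in(0,1)$ there are $\eps_0,C,n_0>0$ with the following property. Let $n\ge n_0$ be even, let $q\ge20n$ be an integer, and put $N=wq$ and
\[
\eps=\begin{cases}\eps_0&\text{if }c_\alpha>c_*,\\ \eps_0\,\mu_-^{\,q}&\text{if }c_\alpha\le c_*.\end{cases}
\]
On the ring with $N$ edges there are a random history of width $(w+3)n$ and nonrandom times $\ell_1<\ell_2<\cdots$, with $\ell_1\le Cq$ and $\ell_{i+1}-\ell_i\le C$, such that the following hold.
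\begin{enumerate}
\item[(a)] At each time $\ell_i$, any vector algorithm with memory $m\ge N$ has probability at most $2^{1-n/4}$ of returning an $\eps$-accurate answer within $n/(220\,w\log m)$ operations.
\item[(b)] We have $\|\bm X_{k,\ell}\bm1\|_\infty\le C$ for all $k\le\ell$.
\end{enumerate}
\end{theorem}

By (a), an algorithm that is always $\eps$-accurate performs $\Omega(n/\log m)$ operations per update in expectation over any horizon of at least $2Cq$ layers. By (b), the cost does not come from exponentially large centralities.

\begin{proof}
\textbf{Step 1: The history.}
Take $\sigma=4$, and let all tap and feed bits be independent and uniform. If $c_\alpha\le c_*$, put $\nu_t=2$ for all $t$. If $c_\alpha>c_*$, put $\nu_t=2$ when $\mu_1\cdots\mu_{t-1}\ge1$, and $\nu_t=\nu_+$ otherwise. In the second case, induction gives $\mu_1\cdots\mu_t\in[\mu_-,\mu_+]$. Every product of consecutive $\mu_a$ then lies in $[\mu_-/\mu_+,\ \mu_+/\mu_-]$.

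In both cases the rounds have bounded length, and products of consecutive $\mu_a$ are bounded above. We have $\|\bm K_\ell\bm1\|_\infty\le1/(1-c_\alpha)$, and one step of \eqref{eq:rec} multiplies the maximum norm by at most $c_\alpha/(1-c_\alpha)$. Once the recursion has passed a complete round, \eqref{eq:carry} bounds it at all earlier round boundaries. This proves (b).

Put $\beta(t',t)=\frac{\alpha}{1-\alpha}\chi_t\gamma_{t',t}$ for $t'\le t-2$. There are a number $\beta_0>0$ and an integer $\Lambda\ge1$, depending only on $c_\alpha$, such that
\begin{equation}\label{eq:beta}
\beta_0\le\beta(t',t)\le\Lambda\beta_0\quad\text{if }c_\alpha>c_*,\qquad
\beta(t',t)=\beta_0\,\mu_-^{\,t-t'-2}\quad\text{if }c_\alpha\le c_*.
\end{equation}
We set $\eps_0=\beta_0/16$ and $n_0=9\Lambda$. The times $\ell_i$ are the indices $k_t+1$ with $t>q$.

\textbf{Step 2: The increment.}
Fix $t>q$ and let $\ell=k_t+1$. The new mask depends only on the feed bits $\bm v=(v_{t+1,j})_j\in\{0,1\}^n$, and $\bm u_{k_t}=\bm A_\ell\bm K_\ell\bm1$. On an intact feed this vector equals $\alpha/(1-\alpha)$. By (P2), its restriction to $I_{t+4j}$ is $\frac{\alpha}{1-\alpha}v_j\bm e_0+\eta_0\bm e_w$ for a constant $\eta_0$. Hence
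\begin{equation}\label{eq:xi}
\xi_j=\frac{\alpha}{1-\alpha}\,\chi_t\,(v_j+\eta),
\end{equation}
where $\eta$ depends on no bits.

Let $p=q-4n$, so that $p\ge16n$ and $p\ge4q/5$. For $1\le a\le p$ and $1\le j\le n$, put
\[
M_{aj}=b_{t-a-4j,\,j},\qquad \beta_{aj}=\beta(t-a-4j,\,t).
\]
We condition on all bits other than $\bm M$ and $\bm v$. Proposition~\ref{prop:transport} gives
\begin{equation}\label{eq:approxprod}
[\bm y_\ell]_{o_{t-a}}=\Phi_a(\bm v)-\sum_{j=1}^n\beta_{aj}M_{aj}(v_j+\eta),
\end{equation}
where $\Phi_a$ does not depend on $\bm M$. By \eqref{eq:beta}, we have $\beta_{aj}\ge16\eps$, and $\beta_{aj'}\le\Lambda\beta_{aj}$ for $j'\ge j$.

\textbf{Step 3: The tests.}
Take $\Sigma=\Gamma=\{0,1\}$, and call an answer correct if it is $\eps$-accurate. Fix a staircase. For answers $\widehat{\bm y}(\bm v^j)$ and $\widehat{\bm y}(\bar{\bm v}^j)$, define
\[
\Delta_{aj}=\frac1{\beta_{aj}}\Big(\big[\widehat{\bm y}(\bar{\bm v}^j)-\widehat{\bm y}(\bm v^j)\big]_{o_{t-a}}-\Phi_a(\bar{\bm v}^j)+\Phi_a(\bm v^j)\Big).
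\]
If the answers are correct, then by \eqref{eq:approxprod} the number $\Delta_{aj}$ is within $1/8$ of
\begin{equation}\label{eq:sum}
\sum_{j'\ge j}\frac{\beta_{aj'}}{\beta_{aj}}M_{aj'}\big(v^j_{j'}-\bar v^j_{j'}\big).
\end{equation}
In particular, $|\Delta_{aj}|\le2\Lambda n$. As tests we take $\Delta_{aj}-\vartheta$ for $a\le p$, $j\in J$, and $\vartheta\in\frac14\Z$ with $|\vartheta|\le2\Lambda n$. There are at most $9\Lambda pn^2\le m^4$ tests.

Suppose that two distinct matrices agree outside the columns $J$. Choose a row $a$ in which they differ, and let $j\in J$ be the last position where this happens. Their sums \eqref{eq:sum} differ by exactly $1$. Their values of $\Delta_{aj}$ thus differ by at least $3/4$, and some test has different signs. So the assumption of Lemma~\ref{lem:count} holds.

\textbf{Step 4: The count.}
Let $s=\lfloor n/(220\,w\log m)\rfloor$, which we may assume to be positive. Then $m^{3s}\le2^{n/4}$, $22sN\log m\le pn/8$, and $n^2\le pn/16$. By Lemma~\ref{lem:count}, $\bm M$ is $s$-easy with probability at most $2^{-pn/4}$. The query is uniform and independent of $\bm M$ and the stored vectors. If $\bm M$ is not $s$-easy, the probability that $s$ operations suffice is therefore less than $2^{-n/4}$. Adding the two probabilities proves (a).
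\end{proof}

\begin{remark}
Take $q=20n$ and $m=N^{O(1)}$. For $c_\alpha>c_*$, the constant accuracy $\eps_0$ costs $\Omega(N/\log N)$ operations per update. For $c_\alpha<c_*$, any constant accuracy costs $O(\log N)$. For $c_\alpha<c_*$ the theorem also limits what can be gained over truncation at high accuracy. Its $\eps$ satisfies $\log(1/\eps)=\Theta(N)$. On these rings truncation uses $O(\log(1/\eps))$ operations, and every such vector algorithm needs $\Omega(\log(1/\eps)/\log\log(1/\eps))$.
\end{remark}

\subsection{Arbitrary algorithms}
The same histories constrain algorithms that work with individual entries. In the OMv problem, one receives $\bm M\in\{0,1\}^{n\times n}$ and then $n$ Boolean vectors, one at a time. Each Boolean product with $\bm M$ must be returned before the next vector arrives. The OMv conjecture \cite[Conjecture~1.1]{omv} states that for no $\delta>0$ can this be done in total time $O(n^{3-\delta})$ with error probability at most $1/3$.

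\begin{theorem}\label{thm:general}
Let $c_\alpha>c_*$, and let $\eps_0$ be as in Theorem~\ref{thm:approx}.
\begin{enumerate}
\item[(a)] Let $n,q,N$ be as in Theorem~\ref{thm:approx}, and let $r=(w+3)n$. A deterministic algorithm that sees each layer once and is $\eps_0$-accurate on all histories of width $r$ on the ring must retain at least $\frac45qn=\Omega(Nr)$ bits.
\item[(b)] Let $c_\alpha$ be rational and $\delta>0$, and assume the OMv conjecture. No algorithm processes every history of $L\ge N$ layers on a ring with $N$ edges in total time $O(LN^{2-\delta})$ so that, with probability at least $11/12$, all answers are $\eps_0$-accurate.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \eqref{eq:approxprod}, accurate answers to the queries $\bm0$ and $\bm e_j$ determine column $j$ of $\bm M$. Hence the $2^{pn}$ matrices lead to distinct states after round $t$.

(b) We may assume $\delta<1$. Given an OMv instance, take $\sigma=4$, $q=4n$, and the round lengths from the proof of Theorem~\ref{thm:approx}. These can be computed in time $O(n^2)$, since $\mu_\pm$ are fixed rationals. For $t'\le q$, put $b_{t',j}=M_{ij}$ if $t'+4j\equiv i\pmod q$ with $1\le i\le n$. All other tap bits vanish. The $n$ vectors are the feed bits of rounds $q+3,\dots,q+n+2$, and all other feed bits vanish. The history has $O(n)$ layers, and we append empty layers if needed to reach $N$.

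We run four copies of the algorithm. They use either $\bm M$ or the zero matrix, and either the given vectors or zero vectors. When the vector $\bm v$ arrives in round $t+1$, Proposition~\ref{prop:transport} and \eqref{eq:xi} give
\[
\big[\bm y(\bm M,\bm v)-\bm y(\bm M,\bm0)-\bm y(\bm0,\bm v)+\bm y(\bm0,\bm0)\big]_{o_i}
=-\sum_{j=1}^n\beta(t'_{ij},t)\,M_{ij}v_j ,
\]
where $t'_{ij}$ is the round that stores $M_{ij}$. By \eqref{eq:beta}, this is $0$ if entry $i$ of the Boolean product is $0$, and at most $-\beta_0$ otherwise. With probability at least $2/3$ all four copies are accurate, and the total error is then at most $4\eps_0=\beta_0/4$. We have thus solved OMv in time $O(n^{3-\delta})$.
\end{proof}

\section{Conclusions}

The cost of updating failure-aware marginal edge centralities is governed by the number $r$ of simultaneous changes, and it need not grow with the history. For vector algorithms with polynomial memory and $r\le N^{1-\delta}$, the worst-case cost of an exact update is $\Theta(r)$. Above the damping factor $(\sqrt5-1)/2$, neither truncation nor any other such algorithm saves more than a logarithmic factor at a small constant accuracy.

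These are worst-case statements. Our histories keep most of the ring broken, and they do not contradict the small truncation errors observed in \cite{bgss} on real data. We have not analyzed rounding errors in the algorithm of Proposition~\ref{prop:exact}. The logarithmic gap for approximate updates, and the cost of constant accuracy at $c_\alpha=c_*$, remain open.

\appendix

\section{Proof of Lemma~\ref{lem:decay}}\label{app:decay}

\begin{proof}
Put $\bm H_k=\bm I-\bm A_k$ and $\psi=1/(1-c_\alpha)$. Each entry of $\psi\bm A_{k+1}-\bm A_k$ is the corresponding entry of $\alpha\widetilde{\bm A}$ times one of $0$, $-1$, $\psi$, or $\psi-1$. Hence
\[
\|\psi\bm A_{k+1}-\bm A_k\|_2\le\psi c_\alpha=\psi-1,
\]
and $\psi\bm H_{k+1}-\bm H_k$ is positive semidefinite. The same holds with $k$ and $k+1$ exchanged. So the singular values of $\bm R=\bm H_k^{1/2}\bm H_{k+1}^{-1/2}$ lie in $[\psi^{-1/2},\psi^{1/2}]$. Since $\bm W_k=\bm H_k-\bm H_{k+1}$, we have
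\[
\bm Q_k:=\bm K_k^{1/2}\bm W_k\bm K_{k+1}^{1/2}=\bm R-\bm R^{-\top}.
\]
The singular value decomposition of $\bm R$ gives $\|\bm Q_k\|_2\le\psi^{1/2}-\psi^{-1/2}=\varrho$. The claim follows from $\bm X_{k,\ell}=\bm K_k^{1/2}\bm Q_k\cdots\bm Q_{\ell-1}\bm K_\ell^{1/2}$ and $\|\bm K_k\|_2\le\psi$.
\end{proof}

\section{Proof of Lemma~\ref{lem:count}}\label{app:count}

We use Warren's theorem \cite{warren}: $P\ge d$ real polynomials of degree at most $D$ in $d$ variables realize at most $(4\mathrm eDP/d)^d$ sign vectors in $\{-,+\}^P$. It follows that they realize at most
\begin{equation}\label{eq:warren}
(8\mathrm eDP/d)^d
\end{equation}
sign vectors in $\{-,0,+\}^P$. To see this, choose one point for each realized vector. Replace every polynomial $f$ by the pair $f\pm\epsilon$, where $\epsilon>0$ is smaller than all nonzero values $|f|$ at these points. The points then have distinct sign vectors without zeros.

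\begin{proof}
We attach a short description to every $s$-easy matrix and count the descriptions.

\textbf{Step 1: One shape serves many queries.}
By appending copy operations, we may assume that each computation has exactly $s$ operations. Its \emph{shape} lists the type of each operation and the addresses of its two arguments, but omits the scalars. There are at most $m+1+s\le3m$ addresses. So there are at most $(36m^2)^s\le m^{3s}$ shapes.

Let $\bm M$ be $s$-easy, and fix stored vectors that witness this. A single shape, with suitable scalars, gives correct answers on a set $V$ of at least $|\Sigma|^{3n/4}m^{-3s}\ge|\Sigma|^{n/2}$ queries. Let $J'$ be the set of positions that occur as the first difference of two members of $V$. Restriction to $J'$ is injective on $V$, so $|J'|\ge n/2$. Hence there is a staircase whose queries all lie in $V$.

\textbf{Step 2: The discrete data.}
We record the shape, the staircase, the at most $s$ stored vectors that the shape uses as masks, and the columns of $\bm M$ outside $J$. The queries of a staircase determine $J$. The number of possible records is therefore at most
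\[
m^{3s}\cdot|\Sigma|^{n^2}\cdot2^{sN}\cdot|\Gamma|^{pn/2}\le|\Gamma|^{pn/2}\,|\Sigma|^{n^2}\,m^{2sN}.
\]

\textbf{Step 3: The real data.}
Fix a record. It determines every mask in the $n$ computations, and hence every matrix that they apply. We regard as variables the entries of the at most $2s$ stored operands and the at most $2s$ scalars of each computation. After adding unused variables, there are exactly $d=4sN$ variables.

A linear combination raises the degree by at most one, and the other operations do not raise it. So the entries of the $n$ answers are polynomials of degree at most $s+1\le d$ in these variables, and the polynomials depend only on the record. The same is true of the tests. By repeating tests, we may assume that there are exactly $P=m^4\ge d$ of them. By \eqref{eq:warren}, they realize at most
\[
(8\mathrm e\,m^4)^d\le m^{5d}=m^{20sN}
\]
sign vectors.

\textbf{Step 4: Conclusion.}
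The actual stored vectors and scalars give correct answers for $\bm M$. By assumption, the record and the resulting sign vector determine $\bm M$. Multiplying the bounds of Steps 2 and 3 completes the proof.
\end{proof}

\end{document}
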